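# Locally Variance-Adaptive Linear Bandits and Regression: Unknown Variances Have an Additive Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandit algorithms can attain regret $\tilde O(d\sqrt{\sum_k\sigma_k^2}+d)$ in dimension $d$ without knowing the noise variances $\sigma_k^2$. This guarantee pools all rounds. A learner that is told the variances achieves more: its regret on any set of rounds depends only on the variance inside that set. We determine what such local guarantees cost when the variances are never revealed.

For any family of groups of rounds, one algorithm has regret $\tilde O\big(d\sqrt{\sum_{k\in S}\sigma_k^2+L+d}\big)$ simultaneously on every group $S$, where $L$ is the description length of the group. A bit of description therefore costs as much as one unit of variance, whereas a union bound over existing algorithms multiplies the regret by $\sqrt L$. We prove that the term $d\sqrt L$ is necessary. It follows that the noise of optimal arms can be removed from the regret bound, and that harmonic-mean rates are attainable without observing variances.

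For linear regression with adaptively chosen covariates, we construct a convex confidence set with the shape given by generalized least squares. Its radius does not depend on the number of candidate variance models.

## 1 Introduction

Low noise helps a learner most when the learner can tell where the noise is low. In multi-armed bandits this is easy, because each arm has its own sample. UCB-V [3] pulls an arm with gap $\Delta$ and variance $\sigma^2$ only $\tilde O(\sigma^2/\Delta^2+1/\Delta)$ times, however noisy the other arms are. In particular, the variance of the best arm plays no role.

Linear bandits have a similar property when the variances are known. Write $\Lambda(S)=\sum_{k\in S}\sigma_k^2$. The analysis of variance-weighted least squares [27, 28] applies to any subset of the $K$ rounds, and gives
$$\text{regret on }S\;=\;\tilde O\big(d\sqrt{\Lambda(S)}+d\big)\qquad\text{for every }S\subseteq[K].\tag{1}$$

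For unknown variances, the existing results concern $S=[K]$. Let $\Lambda=\Lambda([K])$. Zhang et al. [24] obtained regret $\tilde O(d^{4.5}\sqrt\Lambda+d^5)$, and Kim, Yang and Jun [16] improved this to $\tilde O(d^{1.5}\sqrt\Lambda+d^2)$. The SAVE algorithm of Zhao et al. [25] attains $\tilde O(d\sqrt\Lambda+d)$, which is optimal as a function of $\Lambda$ [11].

These bounds leave much of (1) out of reach. They are of order $\sqrt K$ when only the optimal arms are noisy, or when every second round is noiseless. They also promise nothing extra to a quiet subpopulation that is served alongside a noisy one. One could run a copy of SAVE on each of $e^L$ candidate groups, but the union bound multiplies the leading term by $\sqrt L$. Natural families have $L$ of order $d$, $d^2$ or more.

In this paper we show that the price is additive. Our results are as follows.

- **Upper bound (Theorem 1).** A single algorithm has regret $\tilde O(d\sqrt{\Lambda(S)+L+d})$ on every group $S$ of description length $L$. The arm sets and the noise may be chosen by an adaptive adversary, and the group may be selected in hindsight.
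- **Consequences (Corollaries 1–3).** The total regret depends only on the variance of *suboptimal* pulls. If the variances follow an unknown model of length $L$, then (1) holds on all $2^K$ subsets up to an additive $\tilde O(d\sqrt{L+d})$. With i.i.d. arm sets, the harmonic mean of the variances replaces their average.
- **Lower bound (Theorem 2).** The term $d\sqrt L$ cannot be improved. When noise is measured by its realized squares, this holds for every class of groups of Littlestone dimension $L\ge d$.
- **Regression (Theorem 3).** Kim, Yang and Jun end their paper by asking how uncertainty in linear regression depends on unknown variances, and for estimators with optimal coverage. We give a confidence set in which not knowing the variance model only inflates the effective *range* of the noise. We also show that this inflation is necessary.

The main idea is to give each regression a fixed noise budget and a fixed radius. An online learner then decides which rounds to spend the budget on. The number of candidate groups enters the regret of that learner, and never enters a confidence radius. Section 3 treats bandits and Section 4 treats regression.

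**Related work.** Heteroscedastic linear bandits with known noise levels go back to Kirschner and Krause [17]. Further bounds for unknown variances appear in [14, 15, 18], all in terms of total variance. Zhao et al. [26] obtain harmonic-mean rates for a fixed arm set when the variance is observed in each round. Ramdas and Martinez-Taboada [20] build confidence sets from the empirical variance of regression scores. Compton and Schramm [8] exploit unidentified low-noise samples under symmetric unimodal noise and i.i.d. covariates. We assume only that the noise is bounded and has conditional mean zero.

It is classical that estimating the regression weights has no asymptotic cost [6, 21]. Theorem 3 is a finite-sample counterpart for arbitrary adaptive designs. Regret on overlapping groups has been studied with full information [5].

Several ingredients are borrowed. Weighting observations by their inverse uncertainty appears in [12, 25, 27], and dimension-free concentration for such weights is central to SAVE. We prove the latter by the method of Pinelis [19]. Our online learner uses the Prod update [7]. Choosing bets from past residuals is standard for scalar means [23]. The set in Section 4 follows [16, 24] in imposing one test for each direction and scale, with their clipping replaced by learned weights.

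## 2 Problem Definition

**Notations.** Let $\mathbb B(R)$ be the Euclidean ball of radius $R$ in $\mathbb R^d$, let $[K]=\{1,\dots,K\}$, and let $\|x\|_V^2=x^\top Vx$. We assume $K\ge2$ and $\delta\in(0,1)$, and take $0/0=0$. The symbol $\tilde O$ hides factors polylogarithmic in $d$, $K$ and $1/\delta$. Fix a $1/K$-net $\mathcal N\subset\mathbb B(1)$ with $|\mathcal N|\le(3K)^d$.

**Linear bandits.** In round $k$ the environment reveals a compact arm set $\mathcal X_k\subseteq\mathbb B(1)$, and possibly a context $z_k$. Both may depend on the past. The learner picks $x_k\in\mathcal X_k$ and receives
$$r_k=x_k^\top\theta^*+\epsilon_k\in[-1,1],\qquad\theta^*\in\mathbb B(1).$$
Let $\mathbb E_k$ denote expectation given everything determined before $r_k$ is drawn. We assume $\mathbb E_k\epsilon_k=0$ and put $\sigma_k^2=\mathbb E_k\epsilon_k^2$. Thus $|\epsilon_k|\le2$ and $\sigma_k^2\le1$. The variances are never revealed. Define
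$$\epsilon_k(\theta)=r_k-x_k^\top\theta,\qquad \Delta_k=\max_{x\in\mathcal X_k}(x-x_k)^\top\theta^*,$$
and, for $S\subseteq[K]$,
$$\mathcal R(S)=\sum_{k\in S}\Delta_k,\qquad \mathrm{RSS}(S)=\min_{\theta\in\mathbb B(1)}\sum_{k\in S}\epsilon_k(\theta)^2 .$$

**Groups and variance models.** A *rule* $b$ computes a number $b_k\in[0,1]$ from what the learner knows after choosing $x_k$ and before seeing $r_k$. A *family* is a countable set of rules with lengths $L(b)$ satisfying $\sum_b e^{-L(b)}\le1$. For a finite family one can take $L$ to be the logarithm of its size.

A *group* is a rule $g$ with values in $\{0,1\}$, and $S_g=\{k:g_k=1\}$. A *variance model* is a rule $\nu$. We call it *correct* if $\sigma_k^2\le\nu_k$ for all $k$.

## 3 Locally Variance-Adaptive Linear Bandits

Our algorithm, Budgeted Least Squares (BLS), runs $O(\log K)$ weighted ridge regressions. Each has its own copy of the subroutine Select. In every round, Select is told a price $q_k\ge0$ that measures how useful the observation would be. It returns the weight $a_k\in[0,1]$ with which the observation is taken.

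> **Algorithm 1: Select, for a family of rules**
>
> Give the expert $(b,\theta)$ weight $e^{-L(b)}/(2|\mathcal N|)$, for each rule $b$ and each $\theta\in\mathcal N$. Give the remaining weight, which is at least $1/2$, to an idle expert with $b\equiv0$.
>
> In round $k$, on receiving $x_k$ and $q_k$:
> 1. If $q_k>4$, return $a_k=1$ and leave the weights unchanged.
> 2. Otherwise return the weighted average $a_k$ of $b_k$ over the experts. After seeing $r_k$, multiply the weight of $(b,\theta)$ by $1+\big(q_kb_k-b_k^2\epsilon_k(\theta)^2\big)/8$.

Let $\iota=\ln(30K/\delta)$. The budgets are $B=40\cdot2^jd\iota$ for $0\le j\le2\lceil\log_2K\rceil$, so there are at most $2K$ of them. For each budget set
$$\rho_B=3\sqrt{B\iota},\qquad \eta_B=\frac{\sqrt B}{48\,d\,\iota^{3/2}}.$$
Given the weights $a^B_s$, define
$$\lambda_s^B=\frac{a_s^B}{\|x_s\|_{(V^B_{s-1})^{-1}}},\qquad V_k^B=I+\sum_{s\le k}\lambda_s^Bx_sx_s^\top,\qquad\hat\theta_k^B=(V_k^B)^{-1}\sum_{s\le k}\lambda_s^Bx_sr_s,\tag{2}$$
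with $\lambda_s^B=0$ if $x_s=0$. The confidence bounds in round $k$ are
$$u_k(x)=1\wedge\min_{B,\;0\le s<k}\Big(x^\top\hat\theta^B_s+\rho_B\|x\|_{(V_s^B)^{-1}}\Big),$$
$$l_k(x)=(-1)\vee\max_{B,\;0\le s<k}\Big(x^\top\hat\theta^B_s-\rho_B\|x\|_{(V_s^B)^{-1}}\Big).$$
The *width* of $x$ is $w_k(x)=\frac12(u_k(x)-l_k(x))_+$. An arm $x\in\mathcal X_k$ is *plausible* if $u_k(x)\ge\max_{x'\in\mathcal X_k}l_k(x')$.

> **Algorithm 2: BLS, for a family $\mathcal G$ of groups**
>
> Start one copy of Select on $\mathcal G$ for each budget $B$. For $k=1,\dots,K$:
> 1. Play a plausible arm $x_k$ of largest width, or any arm if none is plausible. Put $w_k=w_k(x_k)$.
> 2. For each $B$, obtain $a_k^B$ from Select at the price $q_k=\eta_Bw_k$.
> 3. Observe $r_k$, and update the regressions (2) and the copies of Select.

**Lemma 1 (Confidence bounds).** *For every family $\mathcal G$, with probability at least $1-\delta/5$, we have $l_k(x)\le x^\top\theta^*\le u_k(x)$ for all $k$ and all $x\in\mathbb B(1)$.*

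**Theorem 1.** *On every run of BLS, for all $g\in\mathcal G$ and $k\in[K]$, the set $S=S_g\cap[k]$ satisfies*
$$\sum_{s\in S}w_s\le500\,d\,\iota^{3/2}\sqrt{\mathrm{RSS}(S)+L(g)+d\iota}.\tag{3}$$
*With probability at least $1-\delta$, simultaneously for all $g\in\mathcal G$,*
$$\mathcal R(S_g)=\tilde O\Bigg(d\sqrt{\min\Big\{\Lambda(S_g),\sum_{k\in S_g}\epsilon_k^2\Big\}+L(g)+d}\Bigg).$$

We draw three consequences, proved in Appendix A.4. The first requires no input beyond the standard problem. It extends the guarantee of UCB-V to linear bandits.

**Corollary 1 (Only suboptimal pulls matter).** *For a family $\mathcal G$ that depends only on $d$ and $K$, with probability at least $1-\delta$,*
$$\mathcal R([K])=\tilde O\Bigg(d\sqrt{\sum_{k:\,\Delta_k>0}\sigma_k^2}+d^{3/2}\Bigg).$$
*On the same event, let $\Delta\in[8/K,1]$ be a power of two, and suppose $\sigma_k^2\le v$ whenever $\Delta_k\in[\Delta/2,3\Delta]$. Then the number of rounds with $\Delta_k\in(\Delta,2\Delta]$ is $\tilde O(d^2v/\Delta^2+d^{3/2}/\Delta)$.*

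**Corollary 2 (All subsets).** *For every family of variance models there is a family $\mathcal G$ such that, with probability at least $1-\delta$, every correct model $\nu$ and every $S\subseteq[K]$ satisfy*
$$\mathcal R(S)=\tilde O\Bigg(d\sqrt{\sum_{k\in S}\nu_k}+d\sqrt{L(\nu)+d}\Bigg).$$

For example, under parameter noise [10] we have $\sigma_k^2=x_k^\top\Sigma x_k$ for an unknown matrix $0\preceq\Sigma\preceq I$. Discretizing $\Sigma$ gives $L=\tilde O(d^2)$. Hence (1) holds on all subsets, with $d^2$ in place of the additive $d$.

**Corollary 3 (Harmonic mean).** *Suppose each $\mathcal X_k$ is drawn from one fixed distribution, independently of the past. For every family of deterministic variance sequences there is a family $\mathcal G$ with the following property. Let $\delta=1/K$, let $\nu$ be almost surely correct, let $\phi\in[1/K,1]$, and put $P_k=\sum_{s\le k}1/\max\{\nu_s,\phi\}$. Then*
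$$\mathbb E\Delta_k=\tilde O\Bigg(\frac d{\sqrt{P_k}}+\frac{d\sqrt{L(\nu)+d}}{\phi P_k}\Bigg).$$

The first term is the harmonic-mean rate that [26] obtain with observed variances. If $\nu_s=0$ on a constant fraction of every prefix, then $\phi=1/K$ gives total expected regret $\tilde O(d\sqrt{L(\nu)+d})$. This holds even when $\Lambda$ is of order $K$.

BLS enumerates a net, so its running time is exponential in $d$. The net can be avoided at the cost of a larger lower-order term.

**Proposition 1.** *Suppose the arm sets are finite. Let $\mathcal G$ be either an explicit list of efficiently computable groups, or the family of all subsets of $[K]$, with $L=O((m+1)\ln K)$ for a union of $m$ intervals. A variant of BLS runs in time polynomial in $d$, $K$, the number of arms and, in the first case, the length of the list. With probability at least $1-\delta$, for all $g$,*
$$\mathcal R(S_g)=\tilde O\Big(d\sqrt{\Lambda(S_g)+L(g)}+d^2\Big).$$

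We turn to optimality. Let $\mathcal H$ be a class of maps from contexts to $\{0,1\}$, and put $S_h=\{k:h(z_k)=1\}$. Its Littlestone dimension is the largest depth of a complete binary tree of contexts in which the labels along every path are realized by some $h\in\mathcal H$.

If this dimension is $\ell$, there are at most $(K+1)^\ell$ rules such that, on every context sequence, each $h\in\mathcal H$ agrees with one of them [4]. Theorem 1 therefore applies to $\mathcal H$ with $L=\ell\ln(K+1)$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every class $\mathcal H$, every integer $L$ and every algorithm.*

*(i) Suppose $\mathcal H$ has Littlestone dimension at least $L\ge d$, and $K\ge d^2L$. In some environment, with probability at least $1/32$, there is an $h\in\mathcal H$ with*
$$\sum_{k\in S_h}\epsilon_k^2\le1\qquad\text{and}\qquad\mathcal R(S_h)\ge c\,d\sqrt L .$$

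*(ii) Suppose $\mathcal H$ has VC dimension at least $L\ge d^2$, and $K\ge L$. For some environment and some fixed $h\in\mathcal H$, we always have $\Lambda(S_h)\le d^2$, while $\mathcal R(S_h)\ge c\,d\sqrt L$ with probability at least $1/32$.*

Thus, for every class of Littlestone dimension $\ell\ge d$ and every $K\ge d^2\ell$, the optimal regret on groups with negligible realized noise is $\tilde\Theta(d\sqrt\ell)$. Part (ii) shows that, once $L\gg d^2$, the same price is necessary for bounds stated with conditional variances.

**Properties of Select and implications for the regret.** The analysis rests on two inequalities.

**Lemma 2 (Selection).** *Run Select with any nonnegative prices, where $q_k$ is determined before $r_k$.*

*(i) For $\alpha\ge1$, with probability at least $1-e^{-\alpha}$, for all $k$,*
$$\sum_{s\le k}a_s^2\sigma_s^2\le2\sum_{s\le k}a_sq_s+20\alpha .$$

*(ii) On every run, for all $k$, all rules $b$ in the family and all $\theta\in\mathbb B(1)$,*
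$$\sum_{s\le k}b_sq_s\le2\sum_{s\le k}a_sq_s+3\sum_{s\le k}b_s^2\epsilon_s(\theta)^2+16\big(L(b)+d\ln(3K)\big)+24 .$$

Part (i) bounds the noise taken in by the price collected. It does not involve $L$, which is why the radii do not depend on the family. Part (ii) says that Select collects a constant fraction of the price available on any quiet group.

The total price that can be collected is limited, because taking a round shrinks later widths.

**Lemma 3 (Potential).** *On every run and for every budget, $\sum_{k\le K}a_k^B\,\eta_Bw_k\le B/4$.*

With Lemma 2(i), this keeps each regression within its budget. With Lemma 2(ii), it shows that no quiet group can have large total width.

### 3.1 Proof of Theorem 1

Let $D=\mathrm{RSS}(S)+L(g)+d\iota$. If $D>K^2d\iota$, then (3) follows from $w_s\le1$. Otherwise some budget satisfies $40D\le B\le80D$.

Apply Lemma 2(ii) to this copy of Select, with $b=g$ and with $\theta$ attaining $\mathrm{RSS}(S)$. By Lemma 3 and $\iota\ge\max\{4,\ln(3K)\}$,
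$$\eta_B\sum_{s\in S}w_s\le\frac B2+3\,\mathrm{RSS}(S)+16L(g)+22\,d\iota\le\frac B2+22D\le1.05\,B .$$
Hence $\sum_{s\in S}w_s\le1.05\cdot48\,d\iota^{3/2}\sqrt{80D}$, which implies (3).

Now assume the event of Lemma 1. An optimal arm $x^*\in\mathcal X_k$ is then plausible, so $w_k(x^*)\le w_k$. Since $x_k$ is plausible, $l_k(x^*)\le u_k(x_k)$. Therefore
$$\Delta_k\le u_k(x^*)-l_k(x_k)=2w_k(x^*)+l_k(x^*)-l_k(x_k)\le4w_k.\tag{4}$$

Finally, apply the second inequality of Lemma 5 (Appendix C) with $m_k=g_k\epsilon_k^2$ and $\alpha=L(g)+\iota$. A union bound shows that, with probability at least $1-e^{-\iota}$, every $g$ satisfies
$$\mathrm{RSS}(S_g)\le\sum_{k\in S_g}\epsilon_k^2\le2\Lambda(S_g)+4(L(g)+\iota).$$
Combining this with (3) and (4) completes the proof. ∎

### 3.2 Proof of Theorem 2

We allow rewards in $[-2,2]$ and halve the rewards and the parameter at the end. Only the first $n\le K$ rounds are used. Later rounds have arm set $\{0\}$ and reward $0$.

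In the construction, most rewards repeat a prediction that the learner could compute itself. All information about $\theta^*$ is carried by occasional outliers.

Let $p\le1/8$, and suppose that
$$M:=np\ge\frac d{24},\qquad\tau:=\frac{dp}{100\sqrt M}\le\frac18.$$
The arm set is $\mathbb B(1)$, and $\theta^*=\tau v/\sqrt d$ with $v$ uniform on $\{\pm1\}^d$. The environment maintains a vector $\vartheta_k\in\mathbb B(\tau)$, starting from $\vartheta_1=0$. Put $y_k=x_k^\top(\theta^*-\vartheta_k)$, so that $|y_k|\le2\tau$. The environment draws $\xi_k\in\{-1,0,1\}$ with
$$\mathbb P(\xi_k=1)=p+(y_k)_+,\qquad\mathbb P(\xi_k=-1)=p+(-y_k)_+ .$$
Then $\vartheta_{k+1}$ is the projection of $\vartheta_k+\gamma\xi_kx_k$ onto $\mathbb B(\tau)$, where $\gamma=\tau/\sqrt M$. Conditionally on $v$ and the past, $\xi_k$ has mean $y_k$ and equals $0$ with probability at least $1/2$.

**Lemma 4.** *Suppose the learner's choices are functions of the past $\xi_s$ and of independent randomness. Then*
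$$\mathbb E\,\mathcal R([n])\ge\frac{n\tau}2=\frac{d\sqrt M}{200},\qquad\mathbb E\sum_{k\le n}\xi_k^2\le3M .$$

*Proof.* Let $Y=\mathbb E\sum_ky_k^2$ and $N=\mathbb E\sum_k\xi_k^2$. The conditional second moment of $\xi_k$ is $2p+|y_k|$, and $|y|\le p/2+y^2/(2p)$. Thus
$$N\le2.5M+\frac Y{2p}.$$
Expanding $\|\vartheta_{k+1}-\theta^*\|^2$, using that projection does not increase distances, and summing over $k$ gives $2\gamma Y\le\tau^2+\gamma^2N$. Since $\gamma=dp/(100M)\le p$, it follows that $2\gamma Y\le3.5\tau^2+\gamma Y/2$. Hence
$$Y\le3\tau\sqrt M=0.03\,dp,\qquad N\le2.5M+0.015\,d\le3M.$$

Consider a reference process in which the $\xi_k$ are i.i.d., independent of $v$, with $\mathbb P(\xi_k=\pm1)=p$. The $\chi^2$ divergence of one true round from the reference is
$$\frac{y_k^2}p+\frac{y_k^2}{1-2p}\le\frac{2y_k^2}p.$$
By the chain rule, the relative entropy between the two joint laws is at most $0.06\,d$.

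Let $\bar x=\frac1n\sum_kx_k$. Under the reference law $\bar x$ is independent of $v$, so $\mathbb Ee^{t\bar x^\top v}\le e^{t^2/2}$. The Donsker–Varadhan inequality, used as in [22], gives $\mathbb E\,\bar x^\top v\le\sqrt{0.12\,d}\le\sqrt d/2$ under the true law. It remains to note that $\mathcal R([n])=n\tau(1-\bar x^\top v/\sqrt d)$. ∎

*Part (i).* Use $L$ blocks of $m=\lfloor K/L\rfloor\ge d^2$ rounds, so $n=Lm$. Take $p=1/(24m)$. Then $M=L/24\ge d/24$ and $\tau=d\sqrt M/(100n)\le1/100$. The reward is $r_k=x_k^\top\vartheta_k+\xi_k$, which has mean $x_k^\top\theta^*$.

Call a block *clean* if $\xi_k=0$ throughout it. The environment walks down a Littlestone tree of depth $L$, showing the current node as the context for a whole block. It follows label $1$ if the block was clean and label $0$ otherwise. Some $h\in\mathcal H$ realizes the path, so $S_h\cap[n]$ is the union of the clean blocks. Rewards and contexts are functions of the $\xi_s$ and the learner's own choices, so Lemma 4 applies.

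In a clean block $\epsilon_k=-y_k$. Hence
$$\sum_{k\in S_h}\epsilon_k^2\le4n\tau^2\le\frac{d^2L}n\le1.$$
The expected number of other blocks is at most $3M=L/8$, and each has regret at most $2\tau m$. Thus $\mathbb E\,\mathcal R(S_h)\ge n\tau/4$.

*Part (ii).* Take $n=L$ and $p=1/8$. Then $M=L/8$ and $\tau=d/(100\sqrt{8L})\le1/100$. The contexts are the $L$ points of a shattered set.

Let $F_k$ be the conditional law of $x_k^\top\vartheta_k+\xi_k+2\tau\zeta_k$, where $\zeta_k$ is an independent uniform sign. This law has mean $x_k^\top\theta^*$, and a draw from it determines $\xi_k$ and $\zeta_k$. It puts mass at least $1/4$ on each of the two points $x_k^\top\vartheta_k\pm2\tau$.

Because $|y_k|\le2\tau$, some law $Q_k$ on those two points also has mean $x_k^\top\theta^*$. We can therefore write $F_k=\frac14Q_k+\frac34Q_k'$, where $Q_k'$ is a probability law with the same mean.

Before play, put each round into a hidden set $S$ independently with probability $1/4$. By shattering, $S=S_h\cap[n]$ for some $h$. Draw $r_k$ from $Q_k$ if $k\in S$ and from $Q'_k$ otherwise. Then $\Lambda(S)\le4n\tau^2\le d^2$.

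Averaged over $S$, the rewards have conditional laws $F_k$, so Lemma 4 applies. The event $\{k\in S\}$ is independent of $(v,x_k)$. Thus $\mathbb E\,\mathcal R(S)\ge n\tau/8$.

In both parts, the regret on the group is at most $2n\tau$ and has mean at least $n\tau/8$. It is therefore at least $n\tau/16=d\sqrt M/1600$ with probability at least $1/32$. By averaging, we may fix $v$, and in part (ii) also $S$. ∎

## 4 Linear Regression with Unknown Variances

Theorem 1 controls sums of widths along the chosen arms. We now control the whole confidence set. The model is that of Section 2, except that the covariates $x_k$ are generated by an arbitrary adaptive process. We are given a family of variance models.

Let $\mathcal M$ be a $1/K$-net of $\mathbb B(2)$ with $|\mathcal M|\le(5K)^d$, and let $\mathcal K=\{2^j:0\le j\le\lceil\log_2K\rceil\}$, so that $|\mathcal K|\le K$. Put
$$\beta=d\ln(5K)+\ln(4K/\delta).$$
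For each $(\mu,\kappa)\in\mathcal M\times\mathcal K$, run a copy of Select. Its prices, and its rule of length $L(\nu)$ for each model $\nu$, are
$$q_s=12\kappa|x_s^\top\mu|,\qquad b_s=\frac{\kappa|x_s^\top\mu|}{\nu_s+\kappa|x_s^\top\mu|}.\tag{5}$$
Write $a_s^{\mu,\kappa}$ for its output. Let $\Theta_k$ be the set of $\theta\in\mathbb B(1)$ such that, for all $(\mu,\kappa)$,
$$\Bigg|\sum_{s\le k}a_s^{\mu,\kappa}\operatorname{sgn}(x_s^\top\mu)\,\epsilon_s(\theta)\Bigg|\le\frac14\sum_{s\le k}a_s^{\mu,\kappa}|x_s^\top\mu|+97\kappa\beta.\tag{6}$$
These constraints are linear in $\theta$, so $\Theta_k$ is convex.

**Theorem 3.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following hold for all $k$.*

*(i) $\theta^*\in\Theta_k$, whether or not any variance model is correct.*

*(ii) For every correct model $\nu$ and every $\theta\in\Theta_k$,*
$$\sum_{s\le k}\frac{\big(x_s^\top(\theta-\theta^*)\big)^2}{\nu_s+\kappa_\nu\,|x_s^\top(\theta-\theta^*)|}\le C\beta,\qquad\kappa_\nu=\sqrt{1+L(\nu)/\beta}.\tag{7}$$

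To interpret (7), suppose the $\nu_s$ are positive and the generalized least squares matrix $V^*=\sum_{s\le k}x_sx_s^\top/\nu_s$ is invertible. Suppose also that there are enough data to have
$$\sqrt{3C(\beta+L(\nu))}\;\|x_s\|_{(V^*)^{-1}}\le\nu_s\qquad\text{for all }s\le k.$$
Then
$$\Theta_k\subseteq\{\theta:\|\theta-\theta^*\|_{V^*}^2\le3C\beta\}.$$
Indeed, on the boundary of this ellipsoid each denominator in (7) is at most $2\nu_s$, and the left side of (7) increases along rays from $\theta^*$. So the length of the variance model affects how much data is needed to reach the known-variance ellipsoid, but not its radius.

Both the shape in (7) and the factor $\kappa_\nu$ are necessary.

**Proposition 2.** *Let $\delta\le1/16$. Fix $x_1,\dots,x_K$, and let $\Theta$ be any confidence set with coverage $1-\delta$ in the model of Section 2.*

*(i) Let $\theta^*=0$, and let the rewards be independent and uniform on $\{\pm\sigma_s\}$, for any $\sigma_s\in[0,1]$. If $\theta\in\mathbb B(1/2)$ satisfies*
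$$\sum_s\frac{(x_s^\top\theta)^2}{\sigma_s^2+|x_s^\top\theta|}\le\frac{\ln(1/\delta)}{16},$$
*then $\theta\in\Theta$ with probability at least $1/2$.*

*(ii) Let $d=1$, $x_s=1$ and $K\ge\max\{64,\ln(1/\delta)\}$. For some environment with a correct model $\nu\in\{0,1\}^K$, with probability at least $1/4$, some $\theta\in\Theta$ satisfies*
$$\sum_{s:\,\nu_s=0}|\theta-\theta^*|\ge\frac{\sqrt{K\ln(1/\delta)}}{32}.$$

Suppose $\ln(1/\delta)\ge d\ln K$, so that $\beta=O(\ln(1/\delta))$. When $L(\nu)\le\beta$, part (i) matches (7) up to constants for every fixed design, even against procedures tailored to the true variances. Part (ii) concerns the family $\{0,1\}^K$, for which $L=K\ln2$. It shows that $\kappa_\nu$ cannot be replaced by anything of smaller order than $\sqrt{L/\beta}$.

### 4.1 Proof of Theorem 3

Fix $(\mu,\kappa)$ and drop the superscripts. Write $y_s=x_s^\top\mu$ and $G_k=\sum_{s\le k}a_s|y_s|$. We use three events, each holding for all $k$.

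First, by Lemma 2(i), except with probability $e^{-\beta}$,
$$\sum_{s\le k}a_s^2\sigma_s^2\le24\kappa G_k+20\beta.$$

Second, let $t=1/(96\kappa)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_se^{\pm ta_s\epsilon_s}\le e^{t^2a_s^2\sigma_s^2}$. By Ville's inequality, except with probability $2e^{-\beta}$,
$$\Big|\sum_{s\le k}a_s\operatorname{sgn}(y_s)\epsilon_s\Big|\le t\sum_{s\le k}a_s^2\sigma_s^2+\frac\beta t.$$

Third, by Lemma 5 and a union bound over $\nu$, except with probability $e^{-\beta}$, all rules in (5) satisfy
$$\sum_{s\le k}b_s^2\epsilon_s^2\le2\sum_{s\le k}b_s^2\sigma_s^2+4(L(\nu)+\beta).\tag{8}$$

The total failure probability over all $(\mu,\kappa)$ is at most $4K(5K)^de^{-\beta}=\delta$. The first two inequalities show that $\theta^*$ satisfies (6), which proves (i).

For (ii), let $\nu$ be correct and $\theta\in\Theta_k$. If $\kappa_\nu>K$, the left side of (7) is at most $2$. Otherwise choose $\kappa\in\mathcal K\cap[\kappa_\nu,2\kappa_\nu]$, and choose $\mu\in\mathcal M$ within $1/K$ of $\theta-\theta^*$.

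Both $\theta$ and $\theta^*$ satisfy (6), and $\epsilon_s(\theta^*)-\epsilon_s(\theta)$ is within $1/K$ of $y_s$. Hence $G_k-1\le G_k/2+194\kappa\beta$. It follows that
$$\sum_{s\le k}a_sq_s=12\kappa G_k=O(\kappa^2\beta).$$

Let $b$ be the rule for $\nu$. Correctness gives
$$b_s^2\sigma_s^2\le b_s^2\nu_s\le b_s\kappa|y_s|=b_sq_s/12.$$
Insert this and (8) into Lemma 2(ii), applied at $\theta^*$. Since $L(\nu)+\beta\le\kappa^2\beta$, we obtain
$$\sum_{s\le k}b_sq_s\le\frac12\sum_{s\le k}b_sq_s+O(\kappa^2\beta).$$
Now $b_sq_s=12\kappa^2y_s^2/(\nu_s+\kappa|y_s|)$, so
$$\sum_{s\le k}\frac{y_s^2}{\nu_s+\kappa|y_s|}=O(\beta).$$
Each summand is $1$-Lipschitz in $y_s$, so replacing $\mu$ by $\theta-\theta^*$ adds at most $1$. Replacing $\kappa$ by $\kappa_\nu$ at most doubles the sum. ∎

## 5 Conclusion

The local guarantees of variance-weighted least squares survive when the variances are unknown. The price is the description length of the place where the noise is low, and it is added to the variance.

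Three questions remain open. First, when $\Lambda(S)+L<d$ we do not know the optimal rate. In that range our bound is $\tilde O(d^{3/2})$, and SAVE does better on the single group $[K]$. Second, the lower bound for conditional variances is informative only when $L\gg d^2$, and it involves the VC dimension, whereas the upper bound involves the Littlestone dimension. Third, the procedures behind Corollary 1 and Theorem 3 enumerate nets, and we do not know whether polynomial time suffices for them.

# Appendix

## A Proofs for BLS

### A.1 Proof of Lemma 2

In a round with $q_s>4$ we have $a_s=1$, so $a_s^2\sigma_s^2\le2a_sq_s$ and $b_sq_s\le2a_sq_s$. It therefore suffices to prove both claims for the rounds with $q_s\le4$. All sums below run over those rounds up to time $k$.

Let $m_s\in[0,4]$ be the weighted average of $b_s^2\epsilon_s(\theta)^2$ over the experts, taken before the update. The total weight $W$ starts at $1$, and in round $s$ it is multiplied by $1+(a_sq_s-m_s)/8$. Hence, after round $k$,
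$$\ln W\le\frac18\sum(a_sq_s-m_s).\tag{9}$$

(i) The idle expert keeps $W\ge1/2$, so (9) gives $\sum m_s\le\sum a_sq_s+6$. For every $\theta$ we have $\mathbb E_s\epsilon_s(\theta)^2\ge\sigma_s^2$. By Jensen's inequality, $\mathbb E_sm_s\ge a_s^2\sigma_s^2$. The first inequality of Lemma 5 now gives
$$\sum a_s^2\sigma_s^2\le2\sum a_sq_s+12+8\alpha.$$

(ii) Let $\theta'\in\mathcal N$ be within $1/K$ of $\theta$. For $|u|\le1/2$ we have $\ln(1+u)\ge u-u^2\ge u-|u|/2$. Thus, for $A,A'\in[0,4]$,
$$\ln\Big(1+\frac{A-A'}8\Big)\ge\frac{A-3A'}{16}.$$
The total weight is at least the weight of $(b,\theta')$, so
$$\ln W\ge-L(b)-\ln(2|\mathcal N|)+\frac1{16}\sum\big(b_sq_s-3b_s^2\epsilon_s(\theta')^2\big).$$
Combine this with (9) and $m_s\ge0$. The claim follows from $\epsilon_s(\theta')^2\le\epsilon_s(\theta)^2+4/K$ and $16\ln2+12\le24$. ∎

### A.2 Proof of Lemma 3

This is a weighted form of the elliptical potential argument [1, 2, 9]. Drop the superscript $B$ and put $n_k=\|x_k\|_{V_{k-1}^{-1}}\le1$.

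Let $\omega_k$ be the largest eigenvalue of $V_k$. Since $n_k\ge\|x_k\|/\sqrt{\omega_{k-1}}$, we have $\lambda_k\|x_k\|^2\le\sqrt{\omega_{k-1}}$. Thus $\sqrt{\omega_k}\le\sqrt{\omega_{k-1}}+1/2$, and
$$\ln\det V_K\le2d\ln(1+K/2)\le2d\iota.$$
Also $\det V_k=(1+a_kn_k)\det V_{k-1}$. Using $u\le2\ln(1+u)$ on $[0,1]$, we get $\sum_ka_kn_k\le4d\iota$. By definition $w_k\le\rho_Bn_k$, so
$$\sum_ka_k\eta_Bw_k\le4d\iota\,\eta_B\rho_B=B/4.\qquad∎$$

### A.3 Proof of Lemma 1

Fix $B$. By Lemmas 2(i) and 3, except with probability $e^{-\iota}$,
$$\sum_{k\le K}a_k^2\sigma_k^2\le B/2+20\iota\le B.\tag{10}$$

The Hessian of $\Phi(y)=\cosh\|y\|$ is at most $\Phi(y)I$, and $\Phi(y+X)\le e^{\|X\|}\Phi(y)$. If $X$ has mean zero and $\|X\|\le1$, Taylor's formula therefore gives
$$\mathbb E\,\Phi(y+X)\le\Phi(y)\Big(1+\mathbb E\big[e^{\|X\|}-1-\|X\|\big]\Big)\le\Phi(y)\,e^{\mathbb E\|X\|^2}.\tag{11}$$

Put $U_k=\sum_{s\le k}\lambda_sx_s\epsilon_s$, $Z_k=\|U_k\|_{V_k^{-1}}$ and $t=\sqrt{\iota/B}\le1/2$. We have $Z_k\le\|U_k\|_{V_{k-1}^{-1}}$ and $\|\lambda_kx_k\|_{V_{k-1}^{-1}}\le a_k$. Apply (11) conditionally, with
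$$y=tV_{k-1}^{-1/2}U_{k-1},\qquad X=tV_{k-1}^{-1/2}\lambda_kx_k\epsilon_k.$$
This shows that $\cosh(tZ_k)\exp(-t^2\sum_{s\le k}a_s^2\sigma_s^2)$ is a supermartingale starting at $1$.

By Ville's inequality, it stays below $e^\iota/2$ except with probability $2e^{-\iota}$. Together with (10), this gives $tZ_k\le\iota+t^2B=2\iota$ for all $k$. Hence
$$\|\hat\theta_k-\theta^*\|_{V_k}\le Z_k+\|\theta^*\|_{V_k^{-1}}\le2\sqrt{B\iota}+1\le\rho_B.$$
Cauchy–Schwarz gives the confidence bounds. Over all budgets, the failure probability is at most $6Ke^{-\iota}=\delta/5$. ∎

### A.4 Proofs of the corollaries

**Corollary 1.** For $\theta\in\mathcal N$, let $\Delta_k(\theta)=\max_{x\in\mathcal X_k}(x-x_k)^\top\theta$. Use the groups
$$\{k:\Delta_k(\theta)>2/K\}\qquad\text{and}\qquad\{k:\Delta_k(\theta)\in[3\Delta/4,\,9\Delta/4]\},$$
for all $\theta\in\mathcal N$ and all powers of two $\Delta\in[8/K,1]$. Each has length $\tilde O(d)$.

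Let $\theta$ be a net point within $1/K$ of $\theta^*$, so that $|\Delta_k(\theta)-\Delta_k|\le2/K$. Its first group contains only suboptimal pulls, and the total regret outside this group is at most $4$. Theorem 1 gives the first claim.

Its second group contains every round with $\Delta_k\in(\Delta,2\Delta]$, and only rounds with $\Delta_k\in[\Delta/2,3\Delta]$. If this group has $N$ rounds, Theorem 1 gives $N\Delta/2=\tilde O(d\sqrt{Nv+d})$. Solving for $N$ gives the second claim. ∎

**Corollary 2.** For each model $\nu$ and all powers of two $v,\Delta\in[1/K,1]$, use the group
$$T=\{k:\ \max\{\nu_k,1/K\}\in(v/2,v],\ \ w_k\in(\Delta/2,\Delta]\}.$$
This is a rule, because $w_k$ is known before $r_k$. Its length can be taken to be $L(\nu)+O(\ln K)$.

If $\nu$ is correct, the proof of Theorem 1 gives $|T|\Delta=\tilde O\big(d\sqrt{|T|v+L(\nu)+d}\big)$. Therefore
$$|T|\Delta\le Av/\Delta+A',\qquad A=\tilde O(d^2),\quad A'=\tilde O\big(d\sqrt{L(\nu)+d}\big).$$
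For any $S$, put $N=|S\cap T|$. Then
$$N\Delta\le\min\{N\Delta,Av/\Delta\}+A'\le\sqrt{ANv}+A',\qquad Nv\le2\sum_{k\in S}\nu_k+2.$$
Sum over the $O(\ln^2K)$ pairs $(v,\Delta)$. The rounds not covered have $w_k\le1/K$. Now apply (4). ∎

**Corollary 3.** Use the groups $\{s:\nu_s\le v\}$, for each model $\nu$ and each power of two $v\in[1/K,1]$.

Let $W_k(\mathcal X)$ be the largest width of a plausible arm of $\mathcal X$ under the bounds $l_k,u_k$, or $0$ if there is none. The bounds are nested, so $W_k(\mathcal X)$ is nonincreasing in $k$. Since the arm sets are i.i.d., for $s\le k$ we have
$$\mathbb EW_k(\mathcal X_k)\le\mathbb EW_s(\mathcal X_k)=\mathbb EW_s(\mathcal X_s)\le\mathbb Ew_s.$$
Let $S_v=\{s\le k:\nu_s\le v\}$. By (3), (4) and Jensen's inequality, whenever $S_v$ is nonempty,
$$\mathbb E\Delta_k\le4\,\mathbb EW_k(\mathcal X_k)+\frac2K=\tilde O\Bigg(\frac{d\sqrt{|S_v|v+L(\nu)+d}}{|S_v|}\Bigg).$$
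Finally, $P_k\le2\sum_{v\ge\phi}|S_v|/v$. So some $v\ge\phi$ satisfies $|S_v|/v\ge P_k/(2+2\log_2K)$. Substituting this $v$ gives the claim. ∎

### A.5 Proof of Proposition 1

We make two changes to BLS.

First, intersect the confidence bounds with those of OFUL [1] at level $\delta/2$. These are valid because the noise is conditionally $1$-sub-Gaussian. Their half-width is $\tilde O(\sqrt d)\|x\|_{\bar V_{k-1}^{-1}}$, where $\bar V_k=I+\sum_{s\le k}x_sx_s^\top$. The elliptical potential lemma then gives $\sum_kw_k^2=\tilde O(d^2)$.

Second, index the experts by groups alone. In Select, replace $\epsilon_k(\theta)$ by $r_k-\hat r_k$, where $\hat r_k$ is the midpoint $(u_k(x_k)+l_k(x_k))/2$ clipped to $[-1,1]$.

We still have $\mathbb E_k(r_k-\hat r_k)^2\ge\sigma_k^2$. The proofs of Lemmas 1–3 and of (3) therefore go through, with $\mathrm{RSS}(S)$ replaced by $\sum_{k\in S}(r_k-\hat r_k)^2$. When the confidence bounds hold, this sum is at most
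$$2\sum_{k\in S}\epsilon_k^2+2\sum_kw_k^2=2\sum_{k\in S}\epsilon_k^2+\tilde O(d^2).$$
The regret bound follows as in Section 3.1.

For an explicit list, every step takes polynomial time. For the family of all subsets, let $e^{-L(g)}$ be the probability of the sequence $g$ under a two-state Markov chain that starts uniformly and switches with probability $1/K$. A union of $m$ intervals then has $L\le2m\ln K+2$. The total weights of the sequences with $g_k=0$ and with $g_k=1$ obey a two-term forward recursion, as in [13]. Each call to Select thus takes constant time. ∎

## B Proofs for Regression

### B.1 Proof of Proposition 2

Let $Q$ be the law of the data in an environment with parameter $\theta$, and let $P$ be another law. If $P(\theta\notin\Theta)>1/2$, then data processing gives
$$\mathrm{KL}(P\|Q)>\tfrac12\ln(1/\delta)-\ln2\ge\tfrac14\ln(1/\delta).$$
So $\mathrm{KL}(P\|Q)\le\frac14\ln(1/\delta)$ implies $P(\theta\in\Theta)\ge1/2$.

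(i) Put $y=x_s^\top\theta$, so $|y|\le1/2$. We construct a law with mean $y$ for round $s$. If $y=0$, keep the original law.

If $0<|y|\le\sigma_s^2$, give the points $\pm\sigma_s$ probabilities $(1\pm y/\sigma_s)/2$. The relative entropy is $-\frac12\ln(1-y^2/\sigma_s^2)\le y^2/\sigma_s^2$.

If $|y|>\sigma_s^2$, output $\operatorname{sgn}(y)$ with probability $|y|$, and otherwise use the original law. The relative entropy is at most $-\ln(1-|y|)\le2|y|$.

In each case the relative entropy is at most $4y^2/(\sigma_s^2+|y|)$. Summing over $s$ proves the claim.

(ii) Let $\tau=\frac18\sqrt{\ln(1/\delta)/K}\le1/8$. For $\theta\in\{\pm\tau\}$, let $P_\theta$ give mass $1/4$ to each of $\pm\tau$, and mass $1/4\pm\theta/2$ to $\pm1$. This law has mean $\theta$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(P_\tau\|P_{-\tau})\le16\tau^2$. Hence, under i.i.d. draws from $P_\tau$, we have $-\tau\in\Theta$ with probability at least $1/2$.

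The same data law arises from the following random environment with $\theta^*=\tau$. Set each $\nu_s=0$ independently with probability $1/4$, and $\nu_s=1$ otherwise. When $\nu_s=0$, output $\tau$. When $\nu_s=1$, draw from $P_\tau$ conditioned on not being $\tau$, which also has mean $\tau$. The model $\nu$ is correct.

By the Chernoff bound, at least $K/8$ rounds have $\nu_s=0$, except with probability $e^{-K/32}\le1/4$. With probability at least $1/4$, this event and $-\tau\in\Theta$ both occur, and the sum in the statement is then at least $K\tau/4$. Fix $\nu$ by averaging. ∎

## C Miscellaneous Lemmas

**Lemma 5.** *Let $m_k\in[0,4]$ be determined by the end of round $k$, and let $\alpha>0$. Each of the following holds for all $k$ with probability at least $1-e^{-\alpha}$:*
$$\sum_{s\le k}\mathbb E_sm_s\le2\sum_{s\le k}m_s+8\alpha,\qquad\qquad\sum_{s\le k}m_s\le2\sum_{s\le k}\mathbb E_sm_s+4\alpha.$$

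*Proof.* On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Hence
$$\exp\sum_{s\le k}\Big(\frac{\mathbb E_sm_s}8-\frac{m_s}4\Big)\qquad\text{and}\qquad\exp\sum_{s\le k}\Big(\frac{m_s}4-\frac{\mathbb E_sm_s}2\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, the probability that a given one of them ever reaches $e^\alpha$ is at most $e^{-\alpha}$. ∎
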